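# Beating Bayes AMP with an unrolled network takes $\Theta(d^2)$ trainable bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Karan, Shah, Chen and Eldar proved that an unrolled denoising network can learn to match Bayes approximate message passing (AMP) for compressed sensing. Their analysis draws a new sensing matrix for every example. In practice the matrix is fixed, so the trained weights may depend on it, and the known optimality theorems for Bayes AMP do not apply. How much better can such a network be?

We show that the answer changes at $\Theta(d^2)$ trainable bits, where $d$ is the signal dimension. With $o(d^2)$ bits, no training procedure and no choice of denoisers improves on Bayes AMP at the same fixed depth. At all but countably many noise levels, the same holds at any depth $L=o(d)$ with $o(d^2/L)$ bits. Conversely, with $O(d^2)$ bits, three layers of the original architecture match any fixed number of Bayes AMP iterations. With $O(d^2\log d)$ bits they attain the Bayes risk, even where Bayes AMP is far from it.

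## 1 Introduction

Algorithm unrolling turns the iterations of an inference algorithm into the layers of a trainable network [GL10]. For Bayesian compressed sensing, a natural algorithm to unroll is AMP [DMM09, BSR17]. Its best version, *Bayes AMP*, uses scalar denoisers that depend on the prior. Karan, Shah, Chen and Eldar [KSCE24] replace these denoisers by multilayer perceptrons (MLPs) and call the result an *LDNet*. They show that layerwise gradient descent recovers the error of Bayes AMP without knowledge of the prior.

This may seem to leave nothing to improve, since Bayes AMP is optimal among first-order methods [CMW20, MW22]. However, those theorems require the nonlinearities to be independent of the sensing matrix $A$. The theory in [KSCE24] ensures independence by resampling $A$ for each example. The experiments there train and test on one fixed $A$. They find that the learned denoisers transfer to other matrices, and that also learning a matrix $B$ in place of $A^\top$ beats Bayes AMP. This raises a question:

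> *When can a network trained on a fixed sensing matrix outperform Bayes AMP, and by how much?*

**Counting trainable bits.** Say that an architecture has $S$ *trainable bits* if training selects one of at most $2^S$ networks. We allow the selection to depend on $A$ in any way. Write $\mathsf{AMP}(L)$ for the limiting error of $L$ steps of Bayes AMP. This is strictly decreasing in $L$.

**Theorem 1** (Informal, see Theorems 2 and 3). *Consider compressed sensing with a sub-Gaussian product prior, and fix a depth $L\ge3$. With high probability over the Gaussian matrix $A$:*

1. *An architecture with $o(d^2)$ trainable bits has error at least $\mathsf{AMP}(L)-o(1)$, however it is trained.*
2. *An LDNet with $O_\varepsilon(d^2)$ trainable bits can have error at most $\mathsf{AMP}(\infty)+\varepsilon$.*
3. *An LDNet with $O(d^2\log d)$ trainable bits can attain the Bayes risk up to $o(1)$.*

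Thus a constant gain requires a constant number of stored bits per entry of $A$, and that many suffice.

The lower bound assumes no regularity of the denoisers, so it cannot use state evolution. A union bound on a single test instance is also too weak: guessing $x$ already succeeds with probability $e^{-O(d)}$, so this route cannot handle more than $O(d)$ bits. We instead run the network on $\Omega(d/L)$ instances that share the same matrix. We show that each instance is exponentially unlikely to beat Bayes AMP, even given everything the earlier ones revealed. For the upper bounds, we use the noise estimate $\hat\tau$, which an LDNet feeds to its denoisers, to send a quantized copy of the entire input to every coordinate.

**Consequences.**

- An LDNet whose fixed-depth MLPs have $o(d^2/\log d)$ real, polynomially bounded weights cannot beat Bayes AMP. This includes end-to-end training with unlimited data (Corollary 1).
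- Some size restriction is necessary. With unrestricted one-hidden-layer ReLU denoisers, the class analyzed in [KSCE24], *two* layers approach the Bayes risk (Theorem 3(a)).
- For the $\mathbb Z_2$ prior with $d/5$ measurements and noise level $\sigma$, the best error drops from at least $2/3-o(1)$ to $O(\sigma^2)$ at $\Theta(d^2)$ bits (Example 1).
- [KSCE24] interpret the gain from learning $B$ as a finite-dimensional correction. At fixed depth the gain does vanish if $B-A^\top$ has rank $o(d/\log d)$ and polynomially bounded factors. It need not vanish for a full matrix $B$ (Section 3.5 and Example 2).

### 1.1 Related work

**Unrolled AMP.** These networks were introduced by Borgerding, Schniter and Rangan [BSR17]. Metzler, Mousavi and Baraniuk [MMB17] show that layerwise training is optimal within the state evolution model. Our results describe when the optimum of that model is also the optimum for a fixed matrix.

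**Optimality of Bayes AMP.** The closest lower bounds are those of Celentano, Montanari and Wu [CMW20] and Montanari and Wu [MW22]. They treat a constant number of iterations with Lipschitz nonlinearities that do not depend on $A$, which is the case $S=0$. Montanari and Wu single out this independence as the limitation of their Gaussian result. For spiked matrices, Bayes AMP is also optimal among low-degree polynomials [MW25, Li26], now up to degree $o(d)$ [FJSW26]. There too the estimator is fixed before the matrix is drawn.

**Query complexity and advice.** We use Gaussian conditioning as in [Bol14, BM11]. Combining it with a change of measure is familiar from query lower bounds [SER18, Kho26]. Handling advice by solving many instances in sequence is a technique from cryptography [CGLQ20], related to presampling [Unr07] and to the moment argument of [IK10].

**Universality constructions.** Packing a vector into one real number goes back to Kolmogorov [Kol57], and unpacking it with a network is the bit extraction of [BMM98]. Node identifiers are known to make message passing networks universal [Lou20]. An LDNet has no identifiers and no trainable linear layers, so our constructions must obtain both effects from $A$ itself.

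## 2 Preliminaries on Bayes AMP and unrolling

### 2.1 Compressed sensing

We observe
$$y=Ax+w,\qquad A_{ij}\sim\mathsf N(0,1/m),\quad x\sim p^{\otimes d},\quad w\sim\mathsf N(0,\sigma^2I_m),$$
with all entries independent. Here $\sigma>0$, $m/d\to\delta\in(0,\infty)$, and $p$ is sub-Gaussian with mean $0$ and variance $1$. Constants $C$ may depend on $(p,\delta,\sigma)$, and $d$ is always sufficiently large. Matrix norms are operator norms unless marked.

Fix a constant $K\ge2$ such that each of $\|A\|\le K$, $\|x\|\le K\sqrt d$ and $\|w\|\le K\sqrt d$ fails with probability at most $e^{-d}$. Call $(x,y)$ *typical* if $\|x\|\le K\sqrt d$ and $\|y\|\le2K^2\sqrt d$. For any $A$ with $\|A\|\le K$, this fails with probability at most $2e^{-d}$.

For independent $X\sim p$ and $Z\sim\mathsf N(0,1)$, put
$$\mathrm{mmse}(s)=\mathbb E\,\mathrm{Var}(X\mid X+\sqrt sZ),\qquad \Psi(s)=\sigma^2+\mathrm{mmse}(s)/\delta,$$
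with $\mathrm{mmse}(\infty)=1$. These functions are continuous and strictly increasing. Indeed, by [GWSV11],
$$\tfrac{d}{d\gamma}\mathrm{mmse}(1/\gamma)=-\mathbb E\big[\mathrm{Var}(X\mid X+\gamma^{-1/2}Z)^2\big].\tag{1}$$
The state evolution of Bayes AMP and its error are
$$\tau_0^2=\Psi(\infty),\qquad \tau_{\ell+1}^2=\Psi(\tau_\ell^2),\qquad \mathsf{AMP}(L)=\delta(\tau_L^2-\sigma^2).$$
Both sequences decrease strictly, to limits $\tau_\infty^2$ and $\mathsf{AMP}(\infty)$.

Call the model *noncritical* if $\Psi(s)>s$ for some values $s<\tau_\infty^2$ arbitrarily close to $\tau_\infty^2$. We always have $\Psi(s)<s$ on $(\tau_\infty^2,\tau_0^2]$. So in a critical model, $\sigma^2$ is a local minimum value of $s\mapsto s-\mathrm{mmse}(s)/\delta$. A real function has only countably many such values. Hence all but countably many $\sigma$ are noncritical.

### 2.2 Unrolling on a fixed matrix

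**LDNets.** A depth-$L$ LDNet has scalar denoisers $f_0,\dots,f_{L-1}$, applied entrywise. It starts from $x_0=0$ and $v_0=y$, computes
$$
\begin{aligned}
r_\ell&=A^\top v_\ell+x_\ell,& \hat\tau_\ell&=\|v_\ell\|/\sqrt m,& x_{\ell+1}&=f_\ell(r_\ell;\hat\tau_\ell),\\
b_\ell&=\tfrac1{\delta d}\textstyle\sum_i\partial_1f_\ell(r_\ell^{(i)};\hat\tau_\ell),& v_{\ell+1}&=y-Ax_{\ell+1}+b_\ell v_\ell,
\end{aligned}
$$
and outputs $x_L$. With $M=I-A^\top A$, these equations give
$$r_{\ell+1}=r_0+Mx_{\ell+1}+b_\ell(r_\ell-x_\ell).\tag{2}$$

We use state evolution only for upper bounds.

**Lemma 1** ([BM11]). *Let the $f_\ell$ be fixed, smooth, compactly supported functions of the first input alone. Put $t_0=\tau_0$ and $t_{\ell+1}^2=\sigma^2+\frac1\delta\mathbb E(f_\ell(X+t_\ell Z)-X)^2$. For each fixed $\ell$ and each $\psi$ that is pseudo-Lipschitz of order two,*
$$\tfrac1d\textstyle\sum_i\psi(r_\ell^{(i)},x^{(i)})\to\mathbb E\,\psi(X+t_\ell Z,X)\quad\text{in probability}.$$

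**General networks.** Our lower bound covers a larger class.

**Definition 1.** A *depth-$L$ network* is a deterministic Borel procedure that reads $y$ and accesses $A$ as follows. In layer $\ell=1,\dots,L$ it multiplies one vector by $A^\top$, forms a vector $x_\ell$, and multiplies $x_\ell$ by $A$. It outputs $x_L$. A *family with $S$ bits* is a set of at most $2^S$ networks, fixed before $A$ is drawn.

Computation and working memory are unrestricted. Auxiliary parameters, such as a learned matrix $B$, are part of the network. The risk of a network $N$ on the matrix $A$ is
$$R_A(N)=\tfrac1d\,\mathbb E_{x,w}\|x_L-x\|^2.$$
We write $\mathsf{Bayes}(A)$ for the risk of the posterior mean $\mathbb E[x\mid A,y]$.

## 3 Provably no gain with subquadratically many bits

### 3.1 Proof preliminaries and theorem statement

**Views.** A *right query* reveals $Au$ and a *left query* reveals $A^\top v$. Let $U$ and $V$ be the spans of the right and left queries. What is known about $A$ is the *view* $\omega=(U,V,AP_U,P_VA)$, where $P$ denotes orthogonal projection. Its *size* is $\max(\dim U,\dim V)$.

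We orthonormalize all queries. Each is replaced by the unit vector along its component orthogonal to the current $U$ or $V$. If this component is zero, we use any measurably chosen new direction. The original answer can still be recovered.

Let $\mathbb P_\omega$ be the following law. The matrix $A$ agrees with $\omega$, its unseen block $P_V^\perp AP_U^\perp$ has i.i.d. $\mathsf N(0,1/m)$ entries in orthonormal bases, and $(x,w)$ is drawn independently.

**Lemma 2** (Gaussian conditioning). *Let $A$ have its law under $\mathbb P_\omega$. Suppose it is queried adaptively by a procedure whose other inputs are independent of $A$. Given those inputs and the answers, $A$ has its law under $\mathbb P_{\omega'}$, where $\omega'$ is the resulting view.*

*Proof.* In bases determined by the past, each query reveals one row or column of the unseen block. The rest of the block is independent of it. Induct on the queries. $\square$

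**Measuring progress.** For a subspace $U\subseteq\mathbb R^d$, put
$$s(U)=\sigma^2+\|P_U^\perp x\|^2/m.$$
This quantity will play the role of $\tau_\ell^2$. Call a run *regular* if $(x,y)$ is typical and the final view satisfies $\|AP_U\|,\|P_VA\|\le K$. Every initial part of a regular run is regular.

**Main result.**

**Theorem 2.** *For every $\varepsilon>0$ and $L\ge1$ there is $c>0$ such that the following holds. Let $\mathcal N$ be a family of depth-$L$ networks with at most $cd^2/L$ bits. With probability at least $1-e^{-cd}$ over $A$, every $N\in\mathcal N$ satisfies*
$$\mathbb P_{x,w}\Big(\tfrac1d\|x_L-x\|^2\le\mathsf{AMP}(L)-\varepsilon\Big)\le e^{-cd}.$$
*In particular, $R_A(N)\ge\mathsf{AMP}(L)-\varepsilon-e^{-cd}$. In a noncritical model, one constant $c$ and one threshold on $d$ work for all $L\le cd$.*

### 3.2 Lower bound for a single layer of unrolling

The main step says that one layer cannot outrun $\Psi$, whatever view it starts from.

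**Lemma 3** (One layer). *For every $\eta>0$ there are $\kappa,c>0$ such that the following holds for every initial view $\omega$. Suppose a deterministic procedure reads $y$, makes queries in a fixed left/right order, and ends with a view of size at most $\kappa d$ and right space $U$. It then outputs a subspace $U'$ of dimension at most $\kappa d$. Then*
$$\mathbb P_\omega\big(\text{the run is regular and } s(U')<\Psi(s(U))-\eta\big)\le e^{-cd}.$$

This follows from two lemmas. The first is the corresponding statement for a scalar Gaussian channel.

**Lemma 4.** *For every $\eta>0$ there are $\kappa,c>0$ such that the following holds for all $s\in(0,\infty]$. Let $Y=x+\sqrt s\,Z$ with $Z\sim\mathsf N(0,I_d)$ independent of $x$, where $s=\infty$ means no observation. Let $U'$ have dimension at most $\kappa d$ and be conditionally independent of $x$ given $Y$. Then*
$$\mathbb P\big(\|x\|\le K\sqrt d,\ s(U')<\Psi(s)-\eta\big)\le e^{-cd}.$$

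The second compares the procedure with such channels. The *transcript* $T$ consists of $y$ and the answers to the queries.

**Lemma 5** (Comparison). *Consider a procedure as in Lemma 3, with any fixed $0<\kappa<\frac12\min(1,\delta)$. There are at most $e^{C\sqrt\kappa d}$ probability laws $\mathbb Q_\xi$ for $(x,T)$, each with an associated number $\hat s\in[\sigma^2,C]$, that have the following properties. The constant $C$ does not depend on $\kappa$ or $\omega$.*

*(i) $\mathbb P_\omega$ and the $\mathbb Q_\xi$ have densities $\Lambda$ and $\Lambda_\xi$ with respect to a common measure. At every regular $(x,T)$, some $\xi$ satisfies $\hat s\ge s(U)$ and $\Lambda\le e^{C\sqrt\kappa d}\Lambda_\xi$.*

*(ii) Under $\mathbb Q_\xi$ we have $x\sim p^{\otimes d}$. For each $\rho>0$, an extended probability space carries a Gaussian observation $Y=x+\sqrt{\hat s/(1+\rho)}\,Z$ and a variable $T'$, conditionally independent of $x$ given $Y$, such that*
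$$\mathbb Q_\xi(T'\ne T)\le e^{-\frac m2(\rho-\log(1+\rho))}.$$

*Proof of Lemma 3.* By uniform continuity, choose $\rho>0$ with $\Psi(s/(1+\rho))\ge\Psi(s)-\eta/2$ on $[\sigma^2,C]$. Lemma 5(ii) and Lemma 4, applied with $\eta/2$, give
$$\mathbb Q_\xi\big(\|x\|\le K\sqrt d,\ s(U')<\Psi(\hat s)-\eta\big)\le e^{-c'd}.$$
Here $c'>0$ does not depend on $\kappa$ once $\kappa$ is small. Since $\Psi$ is increasing, Lemma 5(i) bounds the probability in Lemma 3 by $e^{C\sqrt\kappa d}$ times the sum of these probabilities over $\xi$. This is at most $e^{2C\sqrt\kappa d-c'd}$. Take $\kappa$ small. $\square$

We will twice use the following count. For $k\le\kappa d$ and $\kappa\le 1$,
$$\#\{a\in\mathbb Z^k:\|a\|\le(K+1)\sqrt d\}\le e^{\kappa(K+1)^2d}\Big(\sum_{j\in\mathbb Z}e^{-\kappa j^2}\Big)^{\kappa d}\le e^{C\sqrt\kappa d}.\tag{3}$$
The last step uses $\sum_je^{-\kappa j^2}\le1+\sqrt{\pi/\kappa}$.

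*Proof of Lemma 4.* Put $\eta'=\delta\eta/8$. The event in the lemma implies $\|P_{U'}^\perp x\|^2<d(\mathrm{mmse}(s)-4\eta')$.

Let a bar denote clipping to $[-R,R]$. The quantity $(\mathbb E\,\mathrm{Var}(\cdot\mid Y))^{1/2}$ is a seminorm bounded by the $L^2$ norm. We can therefore fix $R$ so that $\mathbb E\,\mathrm{Var}(\bar x^{(i)}\mid Y^{(i)})\ge\mathrm{mmse}(s)-\eta'$ for all $s$.

Let $u$ be any vector determined by $U'$. Then $\|x-u\|^2\ge\sum_i(\bar x^{(i)}-\bar u^{(i)})^2$. Given $(Y,U')$, the summands are independent, lie in $[0,4R^2]$, and have means at least $\mathrm{Var}(\bar x^{(i)}\mid Y^{(i)})$. These variances are themselves i.i.d. and bounded. Two applications of Hoeffding's inequality give
$$\mathbb P\big(\|x-u\|^2<d(\mathrm{mmse}(s)-3\eta')\big)\le2e^{-c'd},$$
with $c'$ independent of $s$ and $\kappa$.

Choose an orthonormal basis of $U'$ measurably. Take a union bound over all $u\in U'$ with integer coordinates and norm at most $(K+1)\sqrt d$, using (3). If $\|x\|\le K\sqrt d$, one such $u$ has $\|x-u\|^2\le\|P^\perp_{U'}x\|^2+\kappa d$. Choosing $\kappa\le\eta'$ sufficiently small finishes the proof. $\square$

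### 3.3 Comparison with a scalar Gaussian channel

We now prove Lemma 5. The index $\xi$ is a guess for the coordinates of $x$ along the right queries and for the final value of $s(U)$.

Number the queries $j=1,\dots,q$. Let $U_j,V_j$ be the spaces after query $j$, so that $U_0,V_0$ come from $\omega$ and $U=U_q$, $V=V_q$. Put $d_j=\dim U_j$ and $s_j=s(U_j)$. Let $e_1,\dots,e_{d_q}$ be a fixed orthonormal basis of $U_0$ followed by the right queries. The new part of an answer is
$$\alpha_j=P_{U_j}^\perp A^\top v_j\quad\text{for a left query }v_j,\qquad \beta_j=P_{V_j}^\perp Ae_{d_j}\quad\text{for a right query}.$$
Write $\varphi_s(z)$ for the $\mathsf N(0,sI)$ density on the subspace in which $z$ lies.

**The true density.** Our reference measure draws $x$ from $p^{\otimes d}$ and takes $y$ from Lebesgue measure. It then draws each $\alpha_j$ or $\beta_j$ from $\mathsf N(0,I/m)$ on its subspace. This describes the procedure run on a matrix independent of $(x,y)$.

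The true law is obtained by weighting with $\varphi_{\sigma^2}(y-Ax)$. Averaging this weight over the unseen block with Lemma 2 gives
$$\Lambda=\varphi_{\sigma^2}\big(P_{V_0}(y-Ax)\big)\,\varphi_{s_q}(z)\prod_{j\text{ left}}\frac{e^{-w_j^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}},\tag{4}$$
where $z=P_V^\perp(y-AP_Ux)$ and $w_j=\langle v_j,y-Ax\rangle$.

**The comparison laws.** Let $\xi=(\hat a,\hat s)$, where $\hat a\in\mathbb Z^{d_q}$ has norm at most $(K+1)\sqrt d$ and $\hat s$ is a multiple of $1/m$ in $[\sigma^2,C]$. By (3), there are at most $e^{C\sqrt\kappa d}$ choices. Define
$$\hat x_j=\sum_{i\le d_j}\hat a_ie_i,\qquad \hat s_j=\hat s+\frac1m\sum_{i>d_j}\hat a_i^2,\qquad \hat z_j=P_{V_j}^\perp(y-A\hat x_j).$$
The $\hat s_j$ are deterministic, and $\hat z_j$ is known after query $j$. Under $\mathbb Q_\xi$, draw $x\sim p^{\otimes d}$ and generate $T$ as follows.

- *Start.* Independently draw $P_{V_0}y\sim\mathsf N(0,I/\kappa)$ on $V_0$ and $\hat z_0\sim\mathsf N(0,\hat s_0I)$ on $V_0^\perp$. These determine $y$.
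- *Right query.* Here $\hat z_j=\hat z_{j-1}-\hat a_{d_j}\beta_j$. Draw $\beta_j$ with density $\varphi_{\hat s_j}(\hat z_j)/\varphi_{\hat s_{j-1}}(\hat z_{j-1})$ relative to $\mathsf N(0,I/m)$. This integrates to one because $\hat s_{j-1}=\hat s_j+\hat a_{d_j}^2/m$.
- *Left query.* Put $\lambda_j=\langle v_j,\hat z_{j-1}\rangle/\hat s_j$. Draw $o_j=\lambda_jx/\sqrt m+g_j$ with fresh $g_j\sim\mathsf N(0,I_d)$, and set $\alpha_j=P_{U_j}^\perp o_j/\sqrt m$.

At a left query, the density of $\alpha_j$ relative to $\mathsf N(0,I/m)$ is $\exp(\lambda_j\langle\alpha_j,x\rangle-\lambda_j^2(s_j-\sigma^2)/2)$. At such a query we also have
$$\varphi_{\hat s_{j-1}}(\hat z_{j-1})=\varphi_{\hat s_j}(\hat z_j)\,(2\pi\hat s_j)^{-1/2}e^{-\hat s_j\lambda_j^2/2}.$$
The product of all the densities therefore telescopes:
$$\Lambda_\xi=\varphi_{1/\kappa}(P_{V_0}y)\,\varphi_{\hat s}(\hat z_q)\prod_{j\text{ left}}\frac{e^{E_j}}{\sqrt{2\pi\hat s_j}},\qquad E_j=\lambda_j\langle\alpha_j,x\rangle-\frac{\lambda_j^2}2(\hat s_j+s_j-\sigma^2).\tag{5}$$

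*Proof of Lemma 5(i).* Fix a regular $(x,T)$. Put $a_i=\langle e_i,x\rangle$, and for left queries put
$$\Delta_j=\langle v_j,A(P_{U_j}x-\hat x_j)\rangle=\sum_{i\le d_j}\langle v_j,Ae_i\rangle(a_i-\hat a_i).$$
Round each $a_i$ to an adjacent integer $\hat a_i$, independently and without bias. Then $\mathbb E\sum_j\Delta_j^2\le\|AP_U\|_F^2\le K^2\kappa d$. Fix a rounding with $\sum_j\Delta_j^2\le K^2\kappa d$.

Since $\|\hat a-a\|\le\sqrt{\kappa d}$, we have $\sum_i|\hat a_i^2-a_i^2|\le(2K+1)\sqrt\kappa\,d$. Let $\hat s$ be the least multiple of $1/m$ that is at least $s_q+(2K+1)\sqrt\kappa\,d/m$. Then
$$s_j\le\hat s_j\le C\ \text{ for all }j,\qquad \hat s-s_q\le C\sqrt\kappa,\qquad\|\hat z_q-z\|\le K\sqrt{\kappa d}.$$

The definitions give $\hat s_j\lambda_j-\langle\alpha_j,x\rangle=w_j+\Delta_j$. Substitute this into $E_j$, use $\hat s_j\ge s_j$, and minimize over $\lambda_j$:
$$E_j=\frac{\lambda_j^2}2(\sigma^2+\hat s_j-s_j)-\lambda_j(w_j+\Delta_j)\ge-\frac{(w_j+\Delta_j)^2}{2\sigma^2}.$$

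Regularity gives $\sum_jw_j^2\le Cd$ and $\|z\|^2\le Cd$. Compare the three factors of (4) with those of (5). Their log ratios are at most, respectively,
$$\frac{\dim V_0}2\log\frac1{\kappa\sigma^2}+\frac{\kappa\|y\|^2}2,\qquad \frac m2\log\frac{\hat s}{s_q}+\frac{\|\hat z_q\|^2-\|z\|^2}{2\hat s},\qquad\sum_{j\text{ left}}\Big(\frac12\log\frac{\hat s_j}{\sigma^2}+\frac{2w_j\Delta_j+\Delta_j^2}{2\sigma^2}\Big).$$
Each is at most $C\sqrt\kappa\,d$, by Cauchy–Schwarz in the last case. $\square$

*Proof of Lemma 5(ii).* We first bound the total signal-to-noise ratio $\sum_j\lambda_j^2/m$ of the observations $o_j$. Put
$$t_j=1/\hat s_j,\qquad\zeta_j=t_j\hat z_j,\qquad H_j=\|\zeta_j\|^2+\sum_{i\le j,\ i\text{ left}}\lambda_i^2.$$
A left query removes the component $\lambda_jv_j$ from $\zeta_{j-1}$, so it changes neither $H_j$ nor $t_j$. At a right query, the conditional law of $\hat z_j$ is Gaussian on $V_j^\perp$, with mean $(\hat s_j/\hat s_{j-1})\hat z_{j-1}$ and covariance $\hat s_j(1-\hat s_j/\hat s_{j-1})I$. Equivalently,
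$$\zeta_j=\zeta_{j-1}+\sqrt{t_j-t_{j-1}}\,g,$$
where $g$ is a fresh standard Gaussian on $V_j^\perp$.

For a standard Gaussian $g$ in dimension $k\le m$, $\theta>0$ and $t'\ge t\ge0$,
$$\mathbb E\exp\frac{\|\zeta+\sqrt{t'-t}\,g\|^2}{2(\theta+t')}=\Big(\frac{\theta+t'}{\theta+t}\Big)^{k/2}\exp\frac{\|\zeta\|^2}{2(\theta+t)}.$$
Hence $(1+t_j/\theta)^{-m/2}\exp\big(H_j/(2(\theta+t_j))\big)$ is a supermartingale. Its initial mean is at most one, by the same identity with $t=0$ and $\zeta=0$. Take $\theta=t_q/\rho$ and put $\gamma=(1+\rho)/\hat s$. Markov's inequality gives
$$\mathbb Q_\xi\Big(\sum_j\lambda_j^2/m>\gamma\Big)\le(1+\rho)^{m/2}e^{-m\rho/2}.\tag{6}$$

Write $c_j=\lambda_j/\sqrt m$, which is known before $o_j$ is drawn. Stop the process just before any observation that would push $\sum c_j^2$ above $\gamma$. Let $T'$ be a failure symbol if this happens, and $T$ otherwise. Then (6) bounds $\mathbb Q_\xi(T'\neq T)$.

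In either case, append one more observation $c_*x+g_*$ that makes the sum of squared coefficients exactly $\gamma$. Let $Y=\gamma^{-1}\sum c_jo_j$, including this last observation. Given $x$, the Gaussian exponential martingale yields
$$\mathbb E\exp\big(i\langle u,\textstyle\sum c_jg_j\rangle\big)=e^{-\gamma\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^d.$$
So $Y=x+\gamma^{-1/2}Z$ with $Z$ standard Gaussian and independent of $x$. The likelihood of the whole stopped record depends on $x$ only through the factor $\exp(\gamma\langle Y,x\rangle-\gamma\|x\|^2/2)$. Hence that record, and with it $T'$, is conditionally independent of $x$ given $Y$. $\square$

### 3.4 Putting everything together

*Proof of Theorem 2.* **Choosing $\eta$.** For $0<\eta<\sigma^2/2$, define $\underline s_0=\tau_0^2-\eta$ and $\underline s_{\ell+1}=\Psi(\underline s_\ell)-\eta$. Put $\varepsilon'=\varepsilon/(4\delta)$. By continuity, a small enough $\eta$ gives
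$$\underline s_L\ge\tau_L^2-2\varepsilon'.\tag{7}$$

In a noncritical model one $\eta$ works for every $L$. Choose a positive $s^*\in(\tau_\infty^2-\varepsilon',\tau_\infty^2)$ with $\Psi(s^*)>s^*$, and take $\eta<\Psi(s^*)-s^*$. Then $\underline s_\ell\ge s^*$ for all $\ell$. This gives (7) whenever $\tau_L^2\le\tau_\infty^2+\varepsilon'$. Decreasing $\eta$ handles the finitely many other values of $L$.

Take $\kappa<\frac12\min(1,\delta)$ small enough for Lemmas 3 and 4 with this $\eta$.

**One instance.** Run a network $N$ starting from a view $\omega$ of size at most $\kappa d-L$. Let $U^{(\ell)}$ be the right space after layer $\ell$, so that $x_\ell\in U^{(\ell)}$. The space $U^{(\ell+1)}$ is determined once the left query of layer $\ell+1$ is answered. At that moment the right space is still $U^{(\ell)}$.

Apply Lemma 4 with $s=\infty$ to $U^{(0)}$, and Lemma 3 to each layer. Outside an event of probability $(L+1)e^{-c_0d}$, a regular run has $s(U^{(\ell)})\ge\underline s_\ell$ for all $\ell\le L$. By (7), it then has
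$$\tfrac1d\|x_L-x\|^2\ge\tfrac md\big(s(U^{(L)})-\sigma^2\big)>\mathsf{AMP}(L)-\varepsilon.$$
Say that a run *wins* if its error is at most $\mathsf{AMP}(L)-\varepsilon$. We have shown, uniformly in $\omega$ and $N$, that
$$\mathbb P_\omega(\text{the run is regular and wins})\le e^{-c_1d}.\tag{8}$$

**Many instances.** Let $k=\lfloor\kappa d/(L+1)\rfloor$. We may assume $L+1\le\kappa d$, so $k\ge\kappa d/(4L)$. Run $N$ on $k$ independent instances $(x^t,w^t)$ that share the matrix $A$.

This experiment can be simulated by queries. For instance $t$, the simulator makes one right query to obtain $Ax^t$, forms $y^t$, and then makes the queries of the run. Its view $\omega_t$ has size at most $t(L+1)$. By Lemma 2, given the first $t-1$ instances and all their answers, $(A,x^t,w^t)$ has law $\mathbb P_{\omega_{t-1}}$.

Regard run $t$ as starting from $\omega_{t-1}$. Its own view does not include the simulator's query $x^t$. Whether it is regular and wins is determined by the simulator's record through instance $t$. So (8) applies conditionally to each run, and the probability that all $k$ runs are regular and win is at most $e^{-c_1kd}$.

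Let $\pi_N(A)$ be the probability, given $A$, that an instance is typical and $N$ wins on it. The instances are independent given $A$. When $\|A\|\le K$, every typical instance gives a regular run. Therefore
$$\mathbb E\big[\mathbf 1\{\|A\|\le K\}\,\pi_N(A)^k\big]\le e^{-c_1kd}.$$
By Markov's inequality,
$$\mathbb P\big(\|A\|\le K,\ \pi_N(A)>e^{-c_1d/2}\big)\le e^{-c_1kd/2}\le\exp\Big(-\frac{c_1\kappa d^2}{8L}\Big).$$

Take a union bound over the at most $2^{cd^2/L}$ networks, with $c$ sufficiently small. Adding the probabilities of $\|A\|>K$ and of an atypical instance proves the theorem. The constants depend on $L$ only through $\eta$, which gives the last claim. $\square$

### 3.5 Real-valued weights

For standard denoisers, counting parameters is as good as counting bits, up to a logarithm.

**Corollary 1.** *Fix $L$, $\varepsilon>0$, $a>0$, a number of hidden layers, and a Lipschitz activation such as ReLU or GELU. There is $c>0$ such that the following holds for any LDNet architecture of this type with $W\le cd^2/\log d$ weights. With probability at least $1-e^{-cd}$ over $A$,*
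$$\inf_{\theta\in[-d^a,d^a]^W}R_A(N_\theta)\ge\mathsf{AMP}(L)-\varepsilon.$$

*Proof.* The Onsager coefficients $b_\ell$ may be discontinuous in $\theta$, so we round them separately. They are bounded by $d^{O(1)}$. For a vector $b$ in this range, let $N_{\theta,b}$ be the network with its Onsager coefficients frozen to $b$.

If $\|A\|\le K$ and the instance is typical, induction over the layers shows that all activations of $N_{\theta,b}$ are bounded by $d^{O(1)}$ and are $d^{O(1)}$-Lipschitz in $(\theta,b)$. Rounding $(\theta,b)$ to a grid of mesh $d^{-O(1)}$ therefore moves the output by at most $1$. The grid networks form a family with $O((W+L)\log d)$ bits. Apply Theorem 2 to it with $\varepsilon/2$.

For a given $\theta$, the rounded weights do not depend on the instance, and the rounded $b$ takes $d^{O(L)}$ values. A union bound over these values shows that $N_\theta$ has error at least $\mathsf{AMP}(L)-\varepsilon/2-o(1)$ with probability $1-o(1)$, uniformly in $\theta$. $\square$

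The same proof allows $A^\top$ to be replaced by a learned matrix $B=A^\top+B_1B_2^\top$, with the entries of $B_1$ and $B_2$ counted as weights. So corrections of rank $o(d/\log d)$ give no asymptotic gain.

## 4 Provably beating Bayes AMP

### 4.1 Theorem statement

The networks in the next theorem are LDNets exactly as in Section 2.2. Only their scalar denoisers, which are ReLU networks, depend on $A$.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) For all $m,d$ and almost every $A$, there is a depth-two LDNet with $R_A\le\mathsf{Bayes}(A)+\varepsilon$. Its denoisers have one hidden layer and ignore $\hat\tau$.*

*(b) There is a family of depth-three LDNets with $O(d^2\log d)$ bits such that, with probability $1-o(1)$ over $A$, some member has $R_A\le\mathsf{Bayes}(A)+o(1)$.*

*(c) There is a family of depth-three LDNets with $O_\varepsilon(d^2)$ bits such that, with probability $1-o(1)$ over $A$, some member has $R_A\le\mathsf{AMP}(\infty)+\varepsilon$. Each member can be written down in full, including its wiring and untrained weights, in $d^2\,\mathrm{polylog}\,d$ bits.*

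In the last count, denoisers may be sparse and have skip connections. Prepending layers with $f\equiv0$ extends each statement to larger depths. Taking $\varepsilon<\mathsf{AMP}(L)-\mathsf{AMP}(\infty)$ in (c) shows that Theorem 2 is tight up to a constant factor, for every prior and every fixed $L\ge3$.

### 4.2 Two layers

*Proof of Theorem 3(a).* Almost surely, the numbers $(Mn)_i$ are distinct over all $i\in[d]$ and all vectors $n$ of positive integers. To see this, note that $(Mn)_i-(Mn')_{i'}$ is a polynomial in $A$. On matrices with a single nonzero row $a$, its quadratic part is $a_{i'}\langle a,n'\rangle-a_i\langle a,n\rangle$. This is not identically zero unless $(i,n)=(i',n')$. Fix an $A$ with this property and no zero column.

The posterior mean depends on $y$ only through $r_0=A^\top y$. Approximate it in $L^2$ by $F(r_0)$, with $F$ continuous and compactly supported. Each coordinate of $r_0$ has a density. So we can choose $R$ and disjoint closed intervals $I_1,\dots,I_J\subset[-R,R]$ with two properties: $F$ is as nearly constant as we wish on each cell $I_{n_1}\times\dots\times I_{n_d}$, and $r_0$ lies in the interior of some cell with probability as close to one as we wish.

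Let $f_0$ equal $\Gamma j$ on $I_j$. In the interior of cell $n$ we have $x_1=\Gamma n$ and $b_0=0$, so (2) gives $r_1=r_0+\Gamma Mn$. For large $\Gamma$, the finitely many intervals $\Gamma(Mn)_i+[-R,R]$ are disjoint. On the interval indexed by $(i,n)$, let $f_1$ equal the value of $F_i$ at the center of cell $n$.

Extend both functions by linear interpolation, and by constants at the two ends. They are then one-hidden-layer ReLU networks. The output is close to $F(r_0)$ on the cells, and its coordinates are bounded by $\sup\|F\|_\infty$ everywhere. So it approximates $F(r_0)$ in $L^2$. $\square$

### 4.3 Broadcasting the input in three layers

The construction above uses all of $M$ to very high precision. With one more layer, high precision is needed for only $d+1$ numbers.

Put $g=A\mathbf 1$ and $\mu=M\mathbf 1=\mathbf 1-A^\top g$. Call $A$ *generic* if $\|A\|\le K$, all its columns have norm at least $\frac12$, $\|g\|\ge\frac12\sqrt d$, and
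$$|(A^\top g)_i|\ge d^{-3}\ \text{ for all }i,\qquad|\mu_i-\mu_j|\ge d^{-3}\ \text{ for all }i\ne j.$$
Given $g$, the vector $A^\top g$ is Gaussian with covariance $(\|g\|^2/m)P_{\mathbf 1}^\perp$. Gaussian concentration and a union bound over the $O(d^2)$ small-ball events show that $A$ is generic with probability $1-O(1/d)$.

Write $\mathrm{clip}_R$ for clipping to $[-R,R]$.

**Lemma 6** (Broadcast). *Let $1/h\le d^2$ and $J\le d^3$ be positive integers, and put $D=2J+1$. Each generic $A$ has a* key *of $O(d^2\log D)$ bits with the following property. Let $F:\{-J,\dots,J\}^d\to[-R,R]^d$ have $O(\log d)$-bit fixed-point outputs. There is a depth-three LDNet, determined by the key and $F$, whose output always lies in $[-R,R]^d$. With probability $1-O(1/d)$ over $(x,w)$, it outputs $F(n)$ for a vector $n$ satisfying*
$$|hn_i-\mathrm{clip}_{Jh}(r_0^{(i)})|\le2h\quad\text{for all }i.\tag{9}$$
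*If $J$ is constant and $F$ has a Boolean circuit with $G$ gates, the denoisers can be written down in $\tilde O(G+d^2)$ bits.*

*Proof.* Put $K_0=8d^4$, $K_1=D^{4d}$ and $\nu=A^\top g/(\sqrt m\|g\|)$. Then $\|\nu\|_1\le C$ and $|\nu_i|\ge d^{-4}/C$. The key consists of:

- the multiple $t_i$ of $h$ nearest to $K_0\mu_i$, for each $i$;
- the integer $\theta_i$ nearest to $dJD^{i-1}/\nu_i$, for each $i$;
- the integer $T_0$ nearest to $K_1\|g\|/\sqrt m$.

Each $t_i$ has $O(\log d)$ bits, and each of the other numbers has $O(d\log D)$ bits. Assume that the instance is typical, so that $\|r_0\|_\infty\le d$.

*The first layer labels the coordinates.* Take $f_0\equiv K_0$. By (2), $r_1=r_0+K_0\mu$. So $r_1^{(i)}$ lies in $t_i+[-2d,2d]$, and these intervals are disjoint.

*The second layer encodes the input.* On the $i$th interval, define
$$f_1(r)=K_1+\theta_i\,\mathrm{clip}_J\lfloor(r-t_i)/h\rfloor.$$
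Replace each of its $2J$ jumps by a linear ramp of width $1/(d^2J)$, and interpolate between the intervals. Given $x$, the coordinate $r_0^{(i)}$ is Gaussian with variance at least $\sigma^2/4$. So with probability $1-O(1/d)$, no coordinate falls on a ramp.

In that case $b_1=0$ and $x_2=K_1\mathbf 1+u$, where $u_i=\theta_in_i$ and $n$ satisfies (9). Since $|\theta_i|\le Cd^5D^d$, we have $\|u\|\le D^{2d}$.

For any vectors $a\neq0$ and $e$,
$$0\le\|a+e\|-\|a\|-\frac{\langle a,e\rangle}{\|a\|}\le\frac{\|e\|^2}{2\|a\|}.$$
Apply this with $a=K_1g$ and $e=Au$, and use $\|y\|\le C\sqrt m$. We obtain
$$\hat\tau_2=\frac{\|K_1g+Au-y\|}{\sqrt m}=T_0+\langle\nu,u\rangle+O(1).$$
By the choice of $\theta_i$,
$$\frac{\hat\tau_2-T_0}{dJ}=\sum_{i=1}^dn_iD^{i-1}+O(1/d).\tag{10}$$
Also $r_2=r_0+K_1\mu+Mu$, so
$$\big|(K_0/K_1)\,r_2^{(i)}-t_i\big|\le1.\tag{11}$$

*The third layer decodes.* By uniqueness of balanced base-$D$ expansions, (10) shows that $\hat\tau_2$ determines $n$. By (11), $r_2^{(i)}$ determines $i$. We let $f_2$ output $F_i(n)$.

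To implement this with ReLUs, observe that the leading digit in (10) is a staircase function with $2J$ jumps, all at half-integers. Ramps of width $\frac12$ compute it exactly, and likewise its binary representation. Subtract its contribution and repeat. For constant $J$ this uses $O(d)$ weights of $O(d)$ bits each, as does $f_1$.

Next simulate a Boolean circuit for $F$, using $O(1)$ ReLUs per gate. Compute the indicator of each index $i$ by a trapezoid function of the first input, select the corresponding output, and clip it to $[-R,R]$. $\square$

### 4.4 Putting everything together

*Proof of Theorem 3(b).* Take $h=d^{-2}$, $J=d^3$ and $R=\lceil\log d\rceil$. On typical instances the clipping in (9) has no effect. Let $\Phi(G,r)$ be the mean of the probability measure proportional to
$$\mathbf 1\{\|u\|_\infty\le R\}\exp\Big(\frac{\langle r,u\rangle-\frac12u^\top Gu}{\sigma^2}\Big)\,p^{\otimes d}(du).$$
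Then $\Phi(A^\top A,r_0)$ is the posterior mean given $y$ and the event $E=\{\|x\|_\infty\le R\}$. Hence
$$\mathbb E_{x,w}\big[\mathbf 1_E\|\Phi(A^\top A,r_0)-x\|^2\big]\le d\cdot\mathsf{Bayes}(A).$$

Round the entries of $A^\top A$ to multiples of $d^{-3}$ to get $\hat G$. Let $F(n)$ be $\Phi(\hat G,hn)$ rounded to accuracy $1/d$. Replacing $(A^\top A,r_0)$ by $(\hat G,hn)$ changes the exponent by $O(R^2/d)$, uniformly in $u$. So it changes each coordinate of the mean by $O(R^3/d)$.

Apply Lemma 6. The events that $E$ fails, that the instance is atypical, or that the broadcast fails have total probability $O(1/d)$. By Cauchy–Schwarz they contribute $O(R^2/\sqrt d)$ to the risk. The network is determined by $\hat G$ and the key, which take $O(d^2\log d)$ bits. $\square$

*Proof of Theorem 3(c).* Choose $L'$ with $\mathsf{AMP}(L')\le\mathsf{AMP}(\infty)+\varepsilon/4$. Smooth compactly supported functions are dense in $L^2$, and $\Psi$ is continuous. So we can choose $L'$ such denoisers whose limiting error in Lemma 1 is at most $\mathsf{AMP}(\infty)+\varepsilon/2$. By that lemma, their Onsager coefficients converge in probability to constants.

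By the volume bound, the set $\{M:\|M\|\le K^2\}$ has an $h$-net in operator norm of size $(C/h)^{d^2}$. For constant $h$ we may take its entries to have $O(\log d)$ bits. Let $\hat M$ be a net point within $h$ of $M$.

Let $F(n)$ be the result of $L'$ steps of recursion (2), with $hn$ in place of $r_0$ and $\hat M$ in place of $M$. Replace the limiting Onsager coefficients by dyadic numbers within $h$ of them, and the denoisers by finite lookup tables with uniform error $h$. This $F$ is bounded and has a circuit with $d^2\,\mathrm{polylog}\,d$ gates.

By (9) and Lemma 1, with probability $1-o(1)$,
$$\frac{\|hn-r_0\|}{\sqrt d}\le3h+\big(\mathbb E(|X+\tau_0Z|-Jh)_+^2\big)^{1/2}=:e(h,J).\tag{12}$$
The denoisers are Lipschitz and the iterates have norm $O(\sqrt d)$. Induction in (2) then shows that $F(n)$ is within $C_\varepsilon\,e(h,J)\sqrt d$ of the AMP output, where $C_\varepsilon$ does not depend on $h$ or $J$.

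Choose the constant $h$ small and then $J$ large. The error of the network from Lemma 6 is at most $\mathsf{AMP}(\infty)+3\varepsilon/4$ with probability $1-o(1)$ over $(A,x,w)$. By Markov's inequality, the conditional failure probability is $o(1)$ for all but an $o(1)$ fraction of matrices. The output is bounded, so the risk bound follows. The key and the index of $\hat M$ take $O_\varepsilon(d^2)$ bits. $\square$

The same number of bits can take a network far beyond the fixed point of Bayes AMP.

**Example 1** ($\mathbb Z_2$ prior). Let $p$ be uniform on $\{\pm1\}$, $\delta=1/5$ and $\sigma\le1$. Equation (1) gives $\mathrm{mmse}(s)\ge1-1/s$, so $\Psi(3)>3$. Thus $\tau_\ell^2\ge3$ for all $\ell$, and $\mathsf{AMP}(L)\ge2/3$ for all $L$. By Theorem 2, fixed-depth families with $o(d^2)$ bits have risk at least $2/3-o(1)$.

Now choose constants $h,J$ with $e(h,J)\le\sigma$, and take $\hat M$ as above. Apply Lemma 6 to
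$$F(n)=\mathop{\mathrm{argmin}}_{x'\in\{\pm1\}^d}\|(I-\hat M)x'-hn\|.$$
This uses $O_\sigma(d^2)$ bits. With probability $1-o(1)$, all $m$ singular values of $A$ lie in $[1,4]$, and the objective at $x'=x$ is $O(\sigma\sqrt d)$. The difference $u=F(n)-x$ then satisfies
$$\|Au\|\le\|A^\top Au\|\le C_0\sigma\sqrt d$$
for an absolute constant $C_0$.

For any fixed $u\neq 0$ and $t<1$, we have $\mathbb P(\|Au\|\le t\|u\|)\le(et^2)^{m/2}$. Take $t$ to be a small absolute constant and use a union bound over the $2^d$ candidates $x'$. This gives $\|u\|\le C_0\sigma\sqrt d/t$. So with high probability over $A$, three layers achieve risk $O(\sigma^2)$.

If a learned matrix is allowed, the threshold is tight even with bounded weights.

**Example 2** (Learning $B$). Let $p=\mathsf N(0,1)$. Take one layer with the identity denoiser, so that $x_1=By$. The posterior mean is the classical linear estimator with $B^*=A^\top(AA^\top+\sigma^2I)^{-1}$, and $\|B^*\|\le1/(2\sigma)$. Choosing $B$ from an operator-norm $h$-net takes $O(d^2\log(1/h))$ bits and gives risk at most $\mathsf{Bayes}(A)+Ch^2$. By Theorem 3(c), $\mathsf{Bayes}(A)\le\mathsf{AMP}(\infty)+o(1)$ with high probability. For each fixed $L$ and small $h$, the gain over $L$ steps of Bayes AMP therefore persists as $d\to\infty$.

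## 5 Outlook

The benchmark of [KSCE24] remains the best possible error on a fixed sensing matrix until the network has quadratically many trainable bits. At that size it is no longer optimal, even within the original architecture.

Theorem 3 shows that good weights exist. We do not claim that gradient descent finds them, and the three-layer constructions use exponentially large numbers. The denoisers in parts (a) and (b) and in Example 1 are not known to be efficiently computable. These results are therefore consistent with the conjecture that the Bayes AMP fixed point is optimal in polynomial time. It remains open whether shallow scalar denoisers with polynomially many, polynomially bounded weights can beat Bayes AMP above the threshold of Corollary 1.

Two quantitative gaps also remain. We do not know whether the factor $1/L$ in Theorem 2 is needed at growing depth, or whether the logarithm in Theorem 3(b) can be removed.

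## References

[BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[BMM98] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[BSR17] M. Borgerding, P. Schniter and S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. *IEEE Trans. Signal Process.*, 2017.

[CGLQ20] K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

[CMW20] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[DMM09] D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

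[FJSW26] D. Fu, C. Jones, Y. Sohn and A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[GL10] K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[GWSV11] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[IK10] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

[Kho26] M. Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[Kol57] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.

[KSCE24] A. Karan, K. Shah, S. Chen and Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947.

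[Li26] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[Lou20] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[MMB17] C. Metzler, A. Mousavi and R. Baraniuk. Learned D-AMP: principled neural network based compressive image recovery. *NeurIPS*, 2017.

[MW22] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[MW25] A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.

[SER18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[Unr07] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
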